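\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathcal{P}_m}

\title{A short proof of the consistency of the MLE in finite location-scale mixtures with a common scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Li, Liu and Pu proved that the maximum likelihood estimator is strongly consistent in finite location-scale mixtures with a common unknown scale, with no restriction on the locations or the scale. We give a one-page proof of their theorem. Once the log-likelihood is written as an integral over the sample quantiles, one application of Fatou's lemma rules out a vanishing scale and a second identifies the limit. No counting of observations, tuning of constants or covering of the parameter space is needed. The proof applies to every estimator whose log-likelihood is at most $o(n)$ below that of the true parameter, and it carries over to mixtures of multivariate elliptical distributions. We also show that one of the four original assumptions is redundant.
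\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent observations with a common density of the form
\begin{equation}\label{model}
g(x;\Psi,\sigma)=\sum_{j=1}^m\frac{\alpha_j}{\sigma}\,f\Big(\frac{x-\mu_j}{\sigma}\Big).
\end{equation}
The probability density $f$ and the integer $m$ are known. The weights $\alpha_j\ge0$, which add up to one, and the locations $\mu_j\in\R$ are recorded in the mixing distribution function $\Psi(\mu)=\sum_j\alpha_jI(\mu_j\le\mu)$. The scale $\sigma>0$ is shared by the components and is known as a structural parameter. Such models describe populations whose subgroups differ by a shift; see \citet{MP} for applications. Our subject is the strong consistency of the maximum likelihood estimator (MLE) of $(\Psi,\sigma)$.

The classical proofs of consistency \citep{Wald,KW,Redner} cover a compact parameter space by finitely many small sets and apply the law of large numbers on each. In Model \eqref{model} the obstacle is the boundary $\sigma=0$, near which the density is unbounded. One remedy is to group the observations into blocks and prove that the supremum of the log-likelihood of a block has an integrable positive part; see \citet{KW}, \citet{Perlman} and \citet[Section~5.2.1]{vdV}. \citet{Hathaway} treated normal mixtures in this way. Another remedy is to count the observations that can lie close to the locations. It was used by \citet{Chen} for normal mixtures with equal variances, and by \citet{TT} for location-scale mixtures with constrained scales. By a counting argument, \citet{LLLP} obtained the general theorem for Model \eqref{model}. They first confine $\sigma$ to an explicit interval, then compactify the space of mixing distributions, prove continuity of the density on it, and carry out the covering argument.

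The purpose of this paper is to prove the theorem of \citet{LLLP} without blocks, counting or covering. We fix a realization of the data, represent its empirical distributions by a convergent sequence of random variables, and pass to the limit along subsequences of the estimates. The key step is to divide the log-density by $\log(1/\sigma)$. The quotient is bounded above as $\sigma\to0$, so Fatou's lemma applies at that boundary too.

The ingredients have precedents. Almost surely convergent representations of empirical distributions were used by \citet{CM} to prove the consistency of $k$-means. The work closest in method is \citet{LKK}, on a pseudo-likelihood for normal mixtures. Their Lemma~4.1 combines such a representation with Fatou's lemma, although they still exclude degenerate parameters by a separate counting argument (their Proposition~3.1). Comparing rates of growth as a scale degenerates is familiar from existence proofs for estimators of scatter \citep{KT,DPS,CH}. Our contribution is the observation that, after the division above, the same limit argument settles both halves of the problem.

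Section~2 states the theorem and Section~3 contains its entire proof. Section~4 examines the conditions, Section~5 treats the multivariate case, and Section~6 compares the proof with the original one.

\section{Main results}

Let $\Pm$ be the set of distribution functions on $\R$ with at most $m$ support points. For $\Psi\in\Pm$ and $\sigma>0$, the log-likelihood is
\[
\ell_n(\Psi,\sigma)=\sum_{i=1}^n\log g(X_i;\Psi,\sigma),
\]
where $\log0=-\infty$. An MLE is any maximizer of $\ell_n$ over $\Pm\times(0,\infty)$. Mixing distributions are compared in the Kiefer--Wolfowitz distance
\[
D(\Psi,\Psi')=\int_\R|\Psi(\mu)-\Psi'(\mu)|\,e^{-|\mu|}\,d\mu .
\]
We write $(\Psi_0,\sigma_0)\in\Pm\times(0,\infty)$ for the true parameter and $g_0=g(\cdot\,;\Psi_0,\sigma_0)$ for the true density. In particular, $\Psi_0$ may have fewer than $m$ support points. The conditions below are those of \citet{LLLP}, in their numbering.

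\begin{itemize}
\item[C1.] Distinct points of $\Pm\times(0,\infty)$ give distinct functions $g(\cdot\,;\Psi,\sigma)$.
\item[C2.] $\int_\R g_0(x)\,|\log g_0(x)|\,dx<\infty$.
\item[C3.] For some $v_0,v_1>0$ and $\beta>1$, the bound $f(x)\le\min\{v_0,\,v_1|x|^{-\beta}\}$ holds on $\R$.
\item[C4.] $f$ is continuous.
\end{itemize}

\begin{theorem}\label{main}
Under C1--C4, let $(\Psi_n,\sigma_n)\in\Pm\times(0,\infty)$, $n\ge1$, be estimators such that, almost surely,
\begin{equation}\label{near}
\liminf_{n\to\infty}\ n^{-1}\{\ell_n(\Psi_n,\sigma_n)-\ell_n(\Psi_0,\sigma_0)\}\ge0 .
\end{equation}
Then $D(\Psi_n,\Psi_0)\to0$ and $\sigma_n\to\sigma_0$ almost surely.
\end{theorem}

Theorem~1 of \citet{LLLP} is the special case in which the difference in braces is bounded below by a constant $c>-\infty$. For an MLE the difference is nonnegative, which gives the following corollary.

\begin{corollary}\label{cor}
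Under C1--C4, any MLE $(\hat\Psi_n,\hat\sigma_n)$ satisfies $D(\hat\Psi_n,\Psi_0)\to0$ and $\hat\sigma_n\to\sigma_0$ almost surely.
\end{corollary}

Appendix~A.1 shows that, almost surely, an MLE exists for all large $n$.

\section{Proofs}

\subsection{Two elementary lemmas}

We use Fatou's lemma in the following form: if random variables $Z_n$ with values in $[-\infty,\infty)$ are bounded above by one constant, then $\limsup_nEZ_n\le E\limsup_nZ_n$. We also need two textbook facts, quantile coupling and the information inequality \citep[cf.][Lemmas~21.2 and~5.35]{vdV}. Neither concerns mixtures, and we include their proofs.

\begin{lemma}\label{coupling}
If $G_n$ and $G$ are distribution functions with $\delta_n=\sup_x|G_n(x)-G(x)|\to0$, then there are random variables $Y_n\sim G_n$ and $Y\sim G$ on one probability space such that $Y_n\to Y$ almost everywhere (a.e.).
\end{lemma}

\begin{proof}
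On $(0,1)$ with Lebesgue measure, take the quantile functions $Y_n(u)=\min\{x:G_n(x)\ge u\}$ and $Y(u)=\min\{x:G(x)\ge u\}$. As soon as $\delta_n<\min(u,1-u)$, we have $Y(u-\delta_n)\le Y_n(u)\le Y(u+\delta_n)$. Hence $Y_n(u)\to Y(u)$ except at the countably many jumps of the monotone function $Y$.
\end{proof}

\begin{lemma}\label{gibbs}
Let $Y$ have a continuous density $g_0$ with $E|\log g_0(Y)|<\infty$, and let $h\ge0$ be bounded and continuous with $\int h\le1$. If $E\log h(Y)\ge E\log g_0(Y)$, then $h=g_0$ everywhere.
\end{lemma}

\begin{proof}
Since $\log t\le2(\sqrt t-1)$,
\[
0\le E\log\frac{h(Y)}{g_0(Y)}\le2\int\sqrt{hg_0}-2\le-\int\big(\sqrt h-\sqrt{g_0}\big)^2 .
\]
The last integrand is continuous, so it vanishes identically.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $G_n$ be the empirical distribution function, $G$ the true one, and $K_0=\int g_0\log g_0$, which is finite by C2. By the Glivenko--Cantelli theorem and the strong law of large numbers, almost surely
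\begin{equation}\label{path}
\sup_x|G_n(x)-G(x)|\to0\qquad\text{and}\qquad n^{-1}\ell_n(\Psi_0,\sigma_0)\to K_0 .
\end{equation}
Fix a realization of the data for which \eqref{near} and \eqref{path} hold. The estimates $\Psi_n=\sum_j\alpha_{nj}I(\mu_{nj}\le\cdot)$ and $\sigma_n$, and the densities $g_n=g(\cdot\,;\Psi_n,\sigma_n)$, are now nonrandom. Take $Y_n\to Y$ from Lemma~\ref{coupling}; from here on, $E$ and ``a.e.'' refer only to these variables. Since $E\log g_n(Y_n)=n^{-1}\ell_n(\Psi_n,\sigma_n)$, we have
\begin{equation}\label{lower}
\liminf_nE\log g_n(Y_n)\ge K_0=E\log g_0(Y)>-\infty .
\end{equation}

Every subsequence has a further subsequence along which, for all $j$,
\[
\alpha_{nj}\to\alpha_j\in[0,1],\qquad\mu_{nj}\to\mu_j\in[-\infty,\infty],\qquad\sigma_n\to\sigma\in[0,\infty].
\]
It is enough to prove the conclusion along such a subsequence, and all limits below are taken along it.

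\medskip
\noindent\emph{Step 1: $0<\sigma<\infty$.}
Put $d_n=\min_j|Y_n-\mu_{nj}|$. By C3,
\begin{equation}\label{upper}
g_n(Y_n)\le\min\big\{v_0\,\sigma_n^{-1},\ v_1\,\sigma_n^{\beta-1}d_n^{-\beta}\big\}.
\end{equation}
The first bound and \eqref{lower} exclude $\sigma=\infty$. Suppose that $\sigma=0$, and for $n$ so large that $\sigma_n\le1/e$ let
\[
Z_n=\frac{\log g_n(Y_n)}{\log(1/\sigma_n)} .
\]
The first bound in \eqref{upper} gives $Z_n\le1+|\log v_0|$. Because $Y$ has no atoms, $d_n\to\min_j|Y-\mu_j|\in(0,\infty]$ a.e., so the second bound gives $\limsup_nZ_n\le1-\beta$ a.e. Dividing \eqref{lower} by $\log(1/\sigma_n)\to\infty$ and applying Fatou's lemma, we reach the contradiction
\[
0\le\limsup_nEZ_n\le E\limsup_nZ_n\le1-\beta<0 .
\]

\medskip
\noindent\emph{Step 2: the limit is the true parameter.}
Let $J=\{j:|\mu_j|<\infty\}$ and
\[
h(x)=\sum_{j\in J}\frac{\alpha_j}{\sigma}\,f\Big(\frac{x-\mu_j}{\sigma}\Big),
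\qquad\text{so that}\qquad\int h=\sum_{j\in J}\alpha_j\le1 .
\]
As $f$ is continuous and vanishes at infinity, $g_n(Y_n)\to h(Y)$ a.e. By Step~1 and \eqref{upper}, the variables $g_n(Y_n)$ are uniformly bounded. Fatou's lemma and \eqref{lower} therefore give $E\log h(Y)\ge E\log g_0(Y)$, and $h=g_0$ by Lemma~\ref{gibbs}.

It follows that $\sum_{j\in J}\alpha_j=1$ and that $\alpha_j=0$ for $j\notin J$. Thus $\Psi=\sum_{j\in J}\alpha_jI(\mu_j\le\cdot)$ lies in $\Pm$, and $g(\cdot\,;\Psi,\sigma)=g_0$. By C1, $\Psi=\Psi_0$ and $\sigma=\sigma_0$. Finally, $\Psi_n(\mu)\to\Psi(\mu)$ for every $\mu\notin\{\mu_1,\ldots,\mu_m\}$, so $D(\Psi_n,\Psi_0)\to0$ by dominated convergence. \qed

\section{Examples}

In applications Condition C2 never has to be checked.

\begin{proposition}\label{redundant}
Condition C3 implies Condition C2.
\end{proposition}

\begin{proof}
By C3, $g_0(x)\le M(1+|x|)^{-\beta}$ for some $M$. Choose $r\in(1/\beta,1)$. The function $t^{1-r}|\log t|$ is bounded on $(0,M]$, so $g_0|\log g_0|$ is at most a constant multiple of the integrable function $(1+|x|)^{-r\beta}$.
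\end{proof}

\begin{example}[The usual components]
The normal, logistic and Gumbel densities are continuous and decay at least exponentially, so they satisfy C3 with any $\beta>1$. The $t$ density with $\nu$ degrees of freedom is continuous and satisfies C3 with $\beta=\nu+1$. Thus C2--C4 hold for all four families. Identifiability is known in each case, and the references are collected in \citet[Section~4]{LLLP}. Hence Corollary~\ref{cor} applies.
\end{example}

\begin{example}[The exponent $\beta=1$ is not enough]
Let $m=1$ and $f(x)=C/\{(e+|x|)\log^3(e+|x|)\}$, where $C$ is the normalizing constant. Then C1, C2 and C4 hold, and so does the bound in C3 with $\beta=1$. Put $\mu_1=X_1$ and let $\sigma\to0$ with $n$ fixed. The first observation contributes the factor $C/(e\sigma)$ to the likelihood, and almost surely each of the others contributes a factor of order $\{\log(1/\sigma)\}^{-3}$. The likelihood tends to infinity, so \eqref{near} can be met with $\sigma_n\le1/n$. The strict inequality that ends Step~1 therefore cannot be dispensed with.
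\end{example}

\section{Extension to the multivariate case}

Now let the observations lie in $\R^p$ and have a density of the form
\begin{equation}\label{model2}
g(x;\Psi,\Sigma)=(\det\Sigma)^{-1/2}\sum_{j=1}^m\alpha_j\,f_0\big(\|\Sigma^{-1/2}(x-\mu_j)\|^2\big).
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, $f_0(\|x\|^2)$ is a known probability density on $\R^p$, and $\Sigma$ is positive definite. The function $\Psi(\mu)=\sum_j\alpha_jI(\mu_j\le\mu)$ is defined with coordinatewise inequalities, and
\[
D^*(\Psi,\Psi')=\int_{\R^p}|\Psi(\mu)-\Psi'(\mu)|\,e^{-\|\mu\|_1}\,d\mu ,
\]
where $\|\mu\|_1$ is the sum of the absolute values of the coordinates. Define $\ell_n$ as before, and let $g_0=g(\cdot\,;\Psi_0,\Sigma_0)$ be the true density. The conditions become the following.

\begin{itemize}
\item[C1*.] Distinct pairs $(\Psi,\Sigma)$ in \eqref{model2} give distinct functions $g(\cdot\,;\Psi,\Sigma)$.
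\item[C2*.] $\int_{\R^p}g_0(x)\,|\log g_0(x)|\,dx<\infty$.
\item[C3*.] For some $v_0,v_1>0$ and $\beta>p$, the bound $f_0(t)\le\min\{v_0,\,v_1t^{-\beta/2}\}$ holds on $[0,\infty)$.
\item[C4*.] $f_0$ is continuous on $[0,\infty)$.
\end{itemize}
The proof of Proposition~\ref{redundant}, with $r\in(p/\beta,1)$, shows that C3* implies C2*.

\begin{theorem}\label{multi}
Under C1*--C4*, let $(\Psi_n,\Sigma_n)$ be estimators in Model \eqref{model2} such that, almost surely,
\[
\liminf_{n\to\infty}\ n^{-1}\{\ell_n(\Psi_n,\Sigma_n)-\ell_n(\Psi_0,\Sigma_0)\}\ge0 .
\]
Then $D^*(\Psi_n,\Psi_0)\to0$ and $\Sigma_n\to\Sigma_0$ almost surely.
\end{theorem}

For the MLE this is Theorem~2 of \citet{LLLP}, who bound $\det\Sigma_n$ and refer to the literature for the remaining steps. Appendix~A.2 gives a full proof, in which the division is by the logarithm of the largest eigenvalue of $\Sigma_n^{-1/2}$.

\section{Summary and discussion}

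The proof of Theorem~\ref{main} consists of the bound \eqref{upper} and two applications of Fatou's lemma. Step~1 replaces Lemmas~1 and~2 of \citet{LLLP} and their five auxiliary constants. Those lemmas need estimates that are uniform in the locations. Here the locations converge along the subsequence, so it is enough that $Y$ avoids $m$ fixed points. Step~2 replaces the compactified space of distribution functions, the continuity argument on that space, the local suprema of the density and the finite cover.

The sampling scheme enters only through the two limits in \eqref{path}. Consequently one null set serves for all estimators that satisfy \eqref{near} at the given realization, and their measurability plays no role. By the ergodic theorem, both limits also hold for a stationary ergodic sequence with marginal density $g_0$, so Theorem~\ref{main} remains true for such data with the same function $\ell_n$.

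\section*{A. Appendix}

\subsection*{A.1. Existence of the MLE}

Assume C1--C4 and fix a realization satisfying \eqref{path}. Let $S_n$ be the nonempty set of parameters with $\ell_n(\Psi,\sigma)\ge\ell_n(\Psi_0,\sigma_0)$. Section~3.2 applies to every sequence of points $(\Psi_n,\sigma_n)\in S_n$. Hence, for all large $n$, every point of $S_n$ has $\sigma\in[\sigma_0/2,2\sigma_0]$, and it suffices to maximize over these scales.

Let a component with $\mu_j=\pm\infty$ contribute zero to the density. By C3 and C4, the likelihood $\exp(\ell_n)$ is then continuous on the compact set where the weights lie in the simplex, $\mu_j\in[-\infty,\infty]$ and $\sigma\in[\sigma_0/2,2\sigma_0]$. It therefore attains its maximum there. Replacing each infinite location of a maximizer by $0$ cannot lower the likelihood, and so produces an MLE.

\subsection*{A.2. Proof of Theorem \ref{multi}}

Two standard results replace the Glivenko--Cantelli theorem and Lemma~\ref{coupling} \citep[Theorems~11.4.1 and~11.7.2]{Dudley}. By Varadarajan's theorem, the empirical laws $P_n$ of an independent sample from a law $P$ on $\R^p$ converge weakly to $P$ almost surely. By Skorokhod's theorem, whenever laws $P_n$ on $\R^p$ converge weakly to $P$, there are random vectors $Y_n\sim P_n$ and $Y\sim P$ on one probability space with $Y_n\to Y$ a.e.

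Fixing a realization as in Section~3.2, we thus obtain \eqref{lower} for $g_n=g(\cdot\,;\Psi_n,\Sigma_n)$. Let $A_n=\Sigma_n^{-1/2}$, let $s_n$ be its largest eigenvalue, and put $B_n=A_n/s_n$ and $d_n=\min_j\|B_n(Y_n-\mu_{nj})\|$. By C3* and $\det A_n\le s_n^p$,
\begin{equation}\label{upper2}
g_n(Y_n)\le\det A_n\cdot\min\big\{v_0,\ v_1(s_nd_n)^{-\beta}\big\}
\le\min\big\{v_0s_n^p,\ v_1s_n^{p-\beta}d_n^{-\beta}\big\}.
\end{equation}

\medskip
\noindent\emph{Step 1: the sequence $A_n$ is bounded.}
Otherwise there is a subsequence along which $s_n\to\infty$, $B_n\to B$, and each $B_n\mu_{nj}$ either converges to some $b_j\in\R^p$ or tends to infinity in norm. The matrix $B$ has operator norm one, so each set $\{y:By=b_j\}$ is contained in a hyperplane. Since $Y$ has a density, $\liminf_nd_n>0$ a.e. For $s_n\ge e$, put $Z_n=\log g_n(Y_n)/\log s_n$. By \eqref{upper2}, $Z_n\le p+|\log v_0|$ and $\limsup_nZ_n\le p-\beta$ a.e. Now \eqref{lower} and Fatou's lemma give the contradiction $0\le\limsup_nEZ_n\le p-\beta<0$.

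\medskip
\noindent\emph{Step 2: the limit is the true parameter.}
Every subsequence has a further subsequence along which $A_n\to A$ and $\alpha_{nj}\to\alpha_j$, while $\mu_{nj}\to\mu_j\in\R^p$ for $j$ in some set $J$ and $\|\mu_{nj}\|\to\infty$ for $j\notin J$. By \eqref{lower} and the first inequality in \eqref{upper2}, $\det A>0$. So $A$ is positive definite, $\Sigma_n\to\Sigma=A^{-2}$, and $g_n(Y_n)\to h(Y)$ a.e., where
\[
h(x)=\det A\,\sum_{j\in J}\alpha_j\,f_0\big(\|A(x-\mu_j)\|^2\big),\qquad\int h=\sum_{j\in J}\alpha_j\le1 .
\]
The variables $g_n(Y_n)$ are uniformly bounded, so Fatou's lemma and \eqref{lower} give $E\log h(Y)\ge E\log g_0(Y)$. Lemma~\ref{gibbs}, whose proof is valid on $\R^p$, yields $h=g_0$. Hence $\sum_{j\in J}\alpha_j=1$, and C1* gives $\Sigma=\Sigma_0$ and $\sum_{j\in J}\alpha_jI(\mu_j\le\cdot)=\Psi_0$. Thus $\Psi_n(\mu)\to\Psi_0(\mu)$ outside finitely many hyperplanes, and $D^*(\Psi_n,\Psi_0)\to0$ by dominated convergence. As the initial subsequence was arbitrary, both limits hold along the whole sequence. \qed

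\end{document}
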